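# A One-Parameter Condition for Global Solutions of the Unbalanced Procrustes Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of $\|AQ-B\|_F$ over real $n\times k$ orthonormal matrices. Zhang, Qiu and Du showed that a stationary point $Q$ with multiplier $\Lambda$ is globally optimal if $\sigma_n^2(A)+\lambda_{\min}(\Lambda)\ge0$. We prove that it suffices for
$$A^TA+\lambda I+\tau Q(\Lambda-\lambda I)Q^T$$
to be positive semidefinite at the two extreme eigenvalues $\lambda$ of $\Lambda$, for one common $\tau\ge0$. Their theorem is the case $\tau=0$, and $\tau=1$ covers every instance on which the diagonal-sum semidefinite relaxation is exact. For $k\ge2$ and $n\ge k+3$, no fixed order of the sum-of-squares hierarchy certifies all the solutions that the new condition certifies. The condition becomes necessary if $\tau$ may depend on the eigenvalue. With a common $\tau$ it is necessary and sufficient when $\operatorname{rank}A\le n-k+1$, but it is not necessary in general.

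*Mathematics subject classification:* 65F20, 15A42, 90C26, 90C46.

*Key words:* Procrustes problem, Stiefel manifold, Global optimality, Semidefinite relaxation.

## 1. Introduction

Let $A\in\mathcal R^{n\times n}$ and $B\in\mathcal R^{n\times k}$ with $k<n$. The unbalanced Procrustes problem is
$$\min_{X\in\mathcal S}f(X),\qquad f(X)=\|AX-B\|_F^2,\qquad \mathcal S=\{X\in\mathcal R^{n\times k}:X^TX=I\}.\tag{1.1}$$
We write $M=A^TA$ and call $Q\in\mathcal S$ *stationary* if
$$MQ+Q\Lambda=A^TB\tag{1.2}$$
for a symmetric matrix $\Lambda$. Its eigenvalues are denoted by $\lambda_1\ge\dots\ge\lambda_k$. Optimal solutions are stationary, and the difficulty is to recognize them among the stationary points.

Following work of Eldén and Park [3], Zhang, Qiu and Du [13, Theorem 4.1] proved that a stationary point is optimal if
$$\sigma_n^2(A)+\lambda_k\ge0.\tag{1.3}$$
Chen, Cheng and Holtz [2, Theorem 3] extended this to weighted objectives, and an approach through eigenvalue problems was developed in [12].

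Stronger certificates come from semidefinite programming. They include the diagonal-sum relaxation [1, 4], the Kronecker relaxation of Burer and Park [1], and the sum-of-squares hierarchy [6]. For homogeneous quadratic objectives on $3\times2$ matrices, an exact relaxation is known [14]. On the other hand, Shu [10] recently proved that (1.1) is NP-hard, even for $k=n-1$. See [11] for the complexity of general quadratic objectives.

The aim of this paper is to replace (1.3) by a much weaker condition that still involves only $n\times n$ matrices. For a stationary point $Q$, put
$$K(\lambda,\tau)=M+\lambda I+\tau Q(\Lambda-\lambda I)Q^T.$$
Our main result, Theorem 4.1, says that $Q$ is optimal if
$$K(\lambda_1,\tau)\succeq0\quad\text{and}\quad K(\lambda_k,\tau)\succeq0\qquad\text{for some }\tau\ge0.\tag{1.4}$$
For $\tau=0$ this is (1.3). It holds with $\tau=1$ whenever the diagonal-sum relaxation is exact (Theorem 6.1). Larger values of $\tau$ give more. For $k\ge2$, $n\ge k+3$ and any prescribed order of the sum-of-squares hierarchy, there are instances on which (1.4) holds strictly while that order is inexact (Theorem 6.2). The same follows for the Kronecker relaxation.

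We also examine how far (1.4) is from being necessary.

- At every optimal solution, each $\lambda_j$ has its own $\tau_j\ge1$ with $K(\lambda_j,\tau_j)\succeq0$ (Theorem 3.1).
- At any stationary point with such parameters, $f(Q)$ is at most $\max_j\tau_j/\min_j\tau_j$ times the minimum (Theorem 4.2).
- If $\operatorname{rank}A\le n-k+1$, then (1.4) is necessary and sufficient (Theorem 5.1). This covers all problems with $k=1$, and all problems with $k=2$ and singular $A$.
- A variant of (1.4) is necessary and sufficient when the nonzero singular values of $A$ are equal (Theorem 5.2).
- For $k=2$, (1.4) holds exactly when $Q$ is a local minimizer among complex orthonormal matrices (Theorem 5.3).

Example 5.1 shows that (1.4) is not necessary for all data.

Section 2 contains two identities for the residual. Necessary conditions and sufficient conditions are proved in Sections 3 and 4. Section 5 treats cases in which they meet, and Section 6 gives the comparison with semidefinite relaxations.

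**Notations.** The Euclidean and spectral norms are written $\|\cdot\|$, and $\succeq$ is the positive semidefinite order. The columns of $Q$ and $I$ are $q_j$ and $e_j$. "Optimal" means globally optimal. We use the S-lemma [8] in the following form: if $F,G$ are symmetric, $u^TGu<0$ for some $u$, and $u^TGu\le0$ implies $u^TFu\ge0$, then $F+\kappa G\succeq0$ for some $\kappa\ge0$.

## 2. Structure of the Residual at a Stationary Point

Let $Q$ be stationary and $X\in\mathcal S$. Set
$$\Delta=X-Q,\qquad Z=-Q^T\Delta,\qquad R=AQ-B,\qquad \hat R=AX-B.$$
From $X^TX=Q^TQ$ and $A^TR=-Q\Lambda$ we get
$$\Delta^T\Delta=Z+Z^T,\qquad \hat R^T\hat R-R^TR=\Delta^TM\Delta+Z^T\Lambda+\Lambda Z.\tag{2.1}$$
Taking traces recovers [13, Lemma 4.1]:
$$f(X)-f(Q)=\psi(\Delta),\qquad \psi(\Delta):=\operatorname{tr}(\Delta^TM\Delta)+\operatorname{tr}(\Lambda\Delta^T\Delta).\tag{2.2}$$
At a local minimizer, $\psi(\xi)\ge0$ whenever $Q^T\xi$ is skew-symmetric [13, Theorem 4.3].

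The proof of (1.3) expands $\psi(\Delta)$ in an eigenbasis of $\Lambda$. We use instead a basis that depends on $X$.

**Lemma 2.1.** *Let $M,\Lambda$ be any symmetric matrices, let $Q,X\in\mathcal S$, and let $\tau\ge0$. There is an orthonormal basis $w_1,\dots,w_k$ of $\mathcal R^k$ such that*
$$\psi(\Delta)=\sum_{j=1}^k(\Delta w_j)^TK(\lambda_j,\tau)(\Delta w_j).\tag{2.3}$$

*Proof.* Put
$$W=I-\tau Z,\qquad G=Z+Z^T-\tau Z^TZ,\qquad G'=Z+Z^T-\tau ZZ^T.$$
Then $\tau G=I-W^TW$ and $\tau G'=I-WW^T$. Since $W$ is square, $W^TW$ and $WW^T$ have the same eigenvalues. Hence $U^TGU=G'$ for an orthogonal $U$. If $\tau=0$, take $U=I$.

Let $v_j$ be orthonormal vectors with $\Lambda v_j=\lambda_jv_j$, and set $w_j=Uv_j$. The first identity in (2.1) gives
$$\Delta^TK(\lambda,\tau)\Delta=\Delta^TM\Delta+\tau Z^T\Lambda Z+\lambda G.$$
Moreover, $\sum_j\lambda_jw_j^TGw_j=\operatorname{tr}(\Lambda G')$. The right side of (2.3) is therefore
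$$\operatorname{tr}(\Delta^TM\Delta)+\tau\operatorname{tr}(\Lambda ZZ^T)+\operatorname{tr}(\Lambda G')=\operatorname{tr}(\Delta^TM\Delta)+\operatorname{tr}\big(\Lambda(Z+Z^T)\big),$$
which is $\psi(\Delta)$. $\square$

**Remark.** With conjugate transposes and a unitary $U$, the proofs of (2.2) and (2.3) remain valid for complex $X$ with $X^*X=I$.

**Lemma 2.2.** *Let $Q$ be stationary, $X\in\mathcal S$, and $W=I-\tau Z$. For all real $\lambda$ and $\tau$,*
$$\Lambda-\lambda I+\tau(R^TR-\hat R^T\hat R)=W^T(\Lambda-\lambda I)W-\tau\Delta^TK(\lambda,\tau)\Delta.\tag{2.4}$$

*Proof.* We have
$$\begin{aligned}
W^T(\Lambda-\lambda I)W&=\Lambda-\lambda I-\tau(Z^T\Lambda+\Lambda Z)+\tau\lambda\Delta^T\Delta+\tau^2Z^T(\Lambda-\lambda I)Z,\\
\tau\Delta^TK(\lambda,\tau)\Delta&=\tau\Delta^TM\Delta+\tau\lambda\Delta^T\Delta+\tau^2Z^T(\Lambda-\lambda I)Z.
\end{aligned}$$
Subtract and apply (2.1). $\square$

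## 3. Necessary Conditions for Optimal Solutions

**Theorem 3.1.** *If $Q$ is an optimal solution of* (1.1)*, then for each $j=1,\dots,k$ there is a $\tau_j\ge1$ such that*
$$K(\lambda_j,\tau_j)\succeq0.\tag{3.1}$$

*Proof.* For $u\in\mathcal R^n$ write $x=Q^Tu$. Applying (2.2) to the reflected matrix $X=(I-2uu^T/\|u\|^2)Q$ gives
$$\|x\|^2u^TMu+\|u\|^2x^T\Lambda x\ge0.$$
Thus, for every real $\lambda$,
$$\varphi(u):=u^T(M+\lambda I)u+\frac{\|u\|^2}{\|x\|^2}\,x^T(\Lambda-\lambda I)x\ge0\qquad(x\ne0).\tag{3.2}$$

First let $\lambda=\lambda_j>\lambda_k$. The quadratic form $u\mapsto x^T(\Lambda-\lambda I)x$ takes negative values. Wherever it does, $\|u\|\ge\|x\|$ gives $u^TK(\lambda,1)u\ge\varphi(u)\ge0$. Each zero of the form is a limit of points where it is negative, so $u^TK(\lambda,1)u\ge0$ holds there too. The S-lemma yields $K(\lambda,1+\kappa)\succeq0$ for some $\kappa\ge0$.

Now let $\lambda=\lambda_k$. Put $M_k=M+\lambda_kI$ and $T=Q(\Lambda-\lambda_kI)Q^T\succeq0$. Vectors with $x\ne0$ are dense in $\ker T$, so (3.2) shows that the form of $M_k$ is nonnegative on $\ker T$. We claim that
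$$u\in\ker T,\quad u^TM_ku=0\quad\Longrightarrow\quad M_ku=0.\tag{3.3}$$
If $x\ne0$, then $u$ minimizes $\varphi$. The gradient of $\varphi$ at $u$ is $2M_ku$, because $(\Lambda-\lambda_kI)x=0$, and the claim follows.

Suppose that $x=0$. By semidefiniteness, $M_ku$ is orthogonal to $\ker T$. A vector in $(\ker T)^\perp$ has the form $Qp$, with $p$ orthogonal to the eigenspace of $\lambda_k$. Take a unit vector $w$ in that eigenspace, and set
$$\xi=uw^T+\varepsilon Q(pw^T-wp^T).$$
Then $Q^T\xi$ is skew-symmetric, so
$$0\le\psi(\xi)=2\varepsilon\,u^TM_kQp+O(\varepsilon^2)$$
for both signs of $\varepsilon$. Hence $u^TM_kQp=0$, and (3.3) is proved.

Restrict $M_k$ and $T$ to the orthogonal complement of their common kernel. By (3.3), the form of $M_k$ is then positive definite on the kernel of $T$. A Schur complement shows that $K(\lambda_k,\tau)=M_k+\tau T\succeq0$ for all large $\tau$. $\square$

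**Remark.** Suppose that $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$ and that $[Q,H]$ is orthogonal. Restricting (3.1) to the range of $[q_j,H]$ gives $\sigma_{\min}^2(A[q_j,H])+\lambda_j\ge0$. This is the necessary condition (3.4) of [13].

## 4. Sufficient Conditions for Optimal Solutions

The inequalities (3.1) become sufficient as soon as one parameter serves for all $j$.

**Theorem 4.1.** *Let $Q$ be stationary. If* (1.4) *holds, then $Q$ is an optimal solution of* (1.1)*. More precisely, if $K(\lambda_1,\tau)\succeq\delta I$ and $K(\lambda_k,\tau)\succeq\delta I$ for some $\tau,\delta\ge0$, then*
$$f(X)\ge f(Q)+\delta\|X-Q\|_F^2$$
*for every real or complex orthonormal $X$. In particular, $Q$ is the only optimal solution if $\delta>0$.*

*Proof.* The matrix $K(\lambda,\tau)$ is affine in $\lambda$, so $K(\lambda_j,\tau)\succeq\delta I$ for every $j$. By (2.2) and Lemma 2.1,
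$$f(X)-f(Q)\ge\delta\sum_j\|\Delta w_j\|^2=\delta\|\Delta\|_F^2.\qquad\square$$

**Corollary 4.1.** *Let $Q$ be stationary, and let $\Lambda'\preceq\Lambda$ be symmetric with eigenvalues in $[\alpha,\beta]$. Suppose that, for some $\tau\ge0$,*
$$M+\lambda I+\tau Q(\Lambda'-\lambda I)Q^T\succeq0\qquad\text{for }\lambda=\alpha\text{ and }\lambda=\beta.\tag{4.1}$$
*Then $Q$ minimizes $f$ over all real and complex orthonormal matrices.*

*Proof.* Replacing $\Lambda$ by $\Lambda'$ does not increase $\psi(\Delta)$. Apply Lemma 2.1 to $\Lambda'$. $\square$

**Remark.** The matrix $K(\lambda_1,\tau)$ is nonincreasing in $\tau$, and $K(\lambda_k,\tau)$ is nondecreasing. Testing (1.4) is therefore a monotone search in one variable. If only the first inequality fails, decrease $\tau$. If only the second fails, increase it. If both fail, no $\tau$ works.

**Remark.** Lemma 2.1 uses orthonormality only through $X^TX=Q^TQ$. It therefore also applies to the objective $\|AXD-B\|_F^2$ with $D$ nonsingular, whose stationarity equation is $MQDD^T+Q\Lambda=A^TBD^T$. Replace $Q,X,\Lambda$ by $QD$, $XD$, $D^{-1}\Lambda D^{-T}$. The sufficient condition becomes
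$$M+\lambda I+\tau Q(\Lambda-\lambda DD^T)Q^T\succeq0$$
at the two extreme eigenvalues of $D^{-1}\Lambda D^{-T}$, for one $\tau\ge0$. The case $\tau=0$ is the condition of [2, Theorem 3].

When the parameters in (3.1) differ, their ratio bounds the loss of optimality. The proof counts eigenvalues, in the spirit of trace minimization for symmetric pencils [5].

**Theorem 4.2.** *Let $Q$ be stationary, and suppose that* (3.1) *holds for $j=1,\dots,k$ with $0<\tau_-\le\tau_j\le\tau_+$. Then*
$$f(Q)\le\frac{\tau_+}{\tau_-}\,\min_{X\in\mathcal S}f(X).$$

*Proof.* Fix $X\in\mathcal S$ and put $E=\Lambda+\tau_-R^TR-\tau_+\hat R^T\hat R$. With $W_j=I-\tau_jZ$, Lemma 2.2 gives
$$E-\lambda_jI\preceq\Lambda-\lambda_jI+\tau_j(R^TR-\hat R^T\hat R)\preceq W_j^T(\Lambda-\lambda_jI)W_j.$$
The last matrix has at most $j-1$ positive eigenvalues. Thus the $j$-th largest eigenvalue of $E$ is at most $\lambda_j$. Summing over $j$ gives $\operatorname{tr}E\le\operatorname{tr}\Lambda$, which is $\tau_-f(Q)\le\tau_+f(X)$. $\square$

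**Example 4.1.** Let $0<s,t<1$, $a=\sqrt{1-s^2}$ and $\gamma=1-t$. Take $A=\operatorname{diag}(1,1,0)$ and
$$B=\begin{bmatrix}s&0\\0&t\\0&0\end{bmatrix},\qquad Q=\begin{bmatrix}s&0\\0&1\\a&0\end{bmatrix},\qquad X=\begin{bmatrix}1&0\\0&t\\0&\sqrt{1-t^2}\end{bmatrix}.$$
Then $Q$ is stationary with $\Lambda=\operatorname{diag}(0,-\gamma)$, and $f(Q)=(1-t)^2$, $f(X)=(1-s)^2$.

Write $\theta=\tau\gamma$. We have $K(0,\tau)=\operatorname{diag}(1,1-\theta,0)$. After a permutation, $K(-\gamma,\tau)$ is the direct sum of the scalar $t$ and
$$\begin{bmatrix}t+\theta s^2&\theta sa\\ \theta sa&\theta a^2-\gamma\end{bmatrix},$$
whose determinant is $\theta(t-s^2)-t(1-t)$. Hence (1.4) holds exactly when $t\ge s$, and then $\theta=1$ works. For $t<s$, the matrix $X$ is better than $Q$. So (1.4) decides optimality throughout this family, whereas $\tau=0$ and $\tau=1$ always fail.

For $s^2<t<s$, Theorem 4.2 applies with $\tau_+/\tau_-=t(1-t)/(t-s^2)$. As $t\uparrow s$, both this number and $f(Q)/f(X)$ equal
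$$1+\frac{2(s-t)}{1-s}+O\big((s-t)^2\big).$$
The factor $\tau_+/\tau_-$ therefore cannot be replaced by a smaller power of itself.

**Remark.** It is asked in [13] whether $Q$ must be optimal if each column is optimal with the others held fixed. The range $s^2<t<s$ shows that it need not be. Indeed, $q_1$ has zero residual. With $h=(-a,0,s)^T$, the admissible second columns are $cq_2\pm\sqrt{1-c^2}\,h$, and their squared residual $(c-t)^2+a^2(1-c^2)$ is least at $c=1$.

In this range $Q$ is not even a local minimizer. For the tangent direction $\xi=[\omega q_2,\ h-\omega q_1]$,
$$\psi(\xi)=(t+s^2)\omega^2+2sa\omega+t-s^2,$$
and the discriminant $4(s^2-t^2)$ is positive. Yet $B^TAQ\succ0$ and $\|Ah\|^2+\lambda_2>0$. Thus the local criterion in [13, Theorem 4.4] needs a further hypothesis. We do not use that criterion.

## 5. Necessary and Sufficient Conditions in Special Cases

For $k=1$, condition (1.3) is necessary and sufficient [13]. The next theorem extends this characterization to all $k$ under a rank assumption that is vacuous for $k=1$. The S-lemma step in its proof is a form of Petersen's lemma [7].

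**Theorem 5.1.** *Assume that $\operatorname{rank}A\le n-k+1$. A stationary point $Q$ is optimal if and only if* (1.4) *holds.*

*Proof.* Only necessity remains, so let $Q$ be optimal. If $\lambda_k\ge0$, take $\tau=0$. Assume from now on that $\gamma=-\lambda_k>0$.

After an orthogonal change of coordinates,
$$M=\begin{bmatrix}M_0&0\\0&0\end{bmatrix},\qquad A^TB=\begin{bmatrix}M_0F\\0\end{bmatrix},\qquad Q=\begin{bmatrix}Q_1\\Q_2\end{bmatrix},$$
where $M_0\succ0$ and $Q_2$ has at least $k-1$ rows. Up to a constant, $f(X)=\|M_0^{1/2}(X_1-F)\|_F^2$, where $X_1$ is the upper block of $X$.

Apply (3.1) with $j=k$ to vectors $(0,y)$. It shows that $Q_2^Ty=0$ forces $y=0$, so $Q_2$ has full row rank. By (1.2), $Q_2\Lambda=0$. Since $\Lambda\ne0$, the block $Q_2$ has exactly $k-1$ rows, and
$$\Lambda=-\gamma ww^T,\qquad \ker Q_2=\operatorname{span}\{w\},\qquad\|w\|=1.$$
Because $Q_1^TQ_1=I-Q_2^TQ_2$, the largest singular value of $Q_1$ is $1$ and is simple. Its singular vectors are $w$ and $z=Q_1w$. Put $\varepsilon=\gamma z^TM_0^{-1}z>0$. Equation (1.2) gives
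$$F=Q_1-\gamma M_0^{-1}zw^T,\qquad F^Tz=(1-\varepsilon)w,\qquad\|M_0^{1/2}(Q_1-F)\|_F^2=\gamma\varepsilon.$$

Consider the open ellipsoid
$$\mathcal E=\{Y:\|M_0^{1/2}(Y-F)\|_F^2<\gamma\varepsilon\}.$$
If $\|Y\|=1$, then $I-Y^TY$ is positive semidefinite of rank at most $k-1$, so $Y$ is the upper block of a matrix in $\mathcal S$. By optimality, $\mathcal E$ contains no such $Y$. For small $\eta>0$ it does contain $Q_1-\eta M_0^{-1}zw^T$, whose norm is $1-\eta\varepsilon/\gamma+o(\eta)<1$. By connectedness, $\|Y\|\le1$ on the closure of $\mathcal E$.

If $u\ne0$ and $\|v\|^2\le\gamma\varepsilon\,u^TM_0^{-1}u$, that closure contains
$$Y=F+\frac{M_0^{-1}uv^T}{u^TM_0^{-1}u}.$$
Hence $\|F^Tu+v\|=\|Y^Tu\|\le\|u\|$. The S-lemma gives $\kappa\ge0$ such that, for all $u$ and $v$,
$$\|u\|^2-\|F^Tu+v\|^2+\kappa\big(\|v\|^2-\gamma\varepsilon\,u^TM_0^{-1}u\big)\ge0.$$
Equality holds at $(u,v)=(z,\varepsilon w)$. The derivative with respect to $v$ vanishes there, so $\kappa=1/\varepsilon$. Thus
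$$\|F^Tu+v\|^2+\gamma u^TM_0^{-1}u\le\|u\|^2+\|v\|^2/\varepsilon.$$
This says that $(u,v)\mapsto(F^Tu+v,-u)$ is a contraction between two weighted Euclidean norms. Its transpose is a contraction between the dual norms, which means that
$$\|Fp-u\|^2+\varepsilon\|p\|^2\le\|p\|^2+u^TM_0u/\gamma\qquad\text{for all }p,u.\tag{5.1}$$

Take $\tau=1/\varepsilon$. By the Cauchy–Schwarz inequality,
$$K(0,\tau)=\operatorname{diag}\big(M_0-zz^T/(z^TM_0^{-1}z),\,0\big)\succeq0.$$
It remains to treat $K(-\gamma,\tau)$. Any $h\in\mathcal R^n$ can be written as $h=(u,Q_2p)$ with $p\perp w$. Put $x=(I-ww^T)Q^Th$. Since $Q_1p=Fp$,
$$p^Tx=u^TFp+\|Q_2p\|^2,\qquad\|Q_2p\|^2=\|p\|^2-\|Fp\|^2.$$
Using $\|x\|^2/\varepsilon\ge2p^Tx-\varepsilon\|p\|^2$ and then (5.1), we obtain
$$\begin{aligned}
h^TK(-\gamma,\tau)h/\gamma&=u^TM_0u/\gamma-\|u\|^2-\|Q_2p\|^2+\|x\|^2/\varepsilon\\
&\ge u^TM_0u/\gamma-\|Fp-u\|^2+(1-\varepsilon)\|p\|^2\ge0.\qquad\square
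\end{aligned}$$

The next case has no restriction on the rank.

**Theorem 5.2.** *Assume that the nonzero singular values of $A$ are equal. Let $Q$ be stationary, and obtain $\Lambda'$ from $\Lambda$ by replacing its positive eigenvalues by zero. Then $Q$ is optimal if and only if* (4.1) *holds with $\alpha=\min(\lambda_k,0)$, $\beta=0$ and some $\tau\ge0$.*

*Proof.* Sufficiency is Corollary 4.1. Let $Q$ be optimal, and scale the data so that $M$ is an orthogonal projector. As before, we may assume that $\gamma=-\lambda_k>0$. Let $w$ be a unit eigenvector for $\lambda_k$.

By (1.2), $M$ is the identity on $\mathcal U=\operatorname{range}(Q\Lambda)$. Inequality (3.2) with $u=Qw$ gives $t:=1-\gamma\ge0$. Take $\tau=1/\gamma$. Then (4.1) holds at $\lambda=0$, since $Q\Lambda'Q^T/\gamma$ has norm $1$ and range in $\mathcal U$.

At $\lambda=-\gamma$, the matrix in (4.1) leaves $\mathcal U$ invariant and is at least $tI$ there. On $\mathcal U^\perp$ it equals $M+P-\gamma I$, where $P$ is the orthogonal projector onto $Q\ker\Lambda$. If it is not positive semidefinite, there is a unit vector $h\perp\mathcal U$ with
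$$(M+P)h=(1-s)h,\qquad t<s\le1.$$

If $s=1$, then $Mh=0$ and $Q^Th=0$. Replacing $Qw$ by $tQw+\sqrt{1-t^2}\,h$ lowers $f$ by $\gamma^2$, a contradiction.

If $s<1$, multiplication by $P$ and by $M$ gives $PMh=-sPh$ and $MPh=-sMh$. It follows that $Ph\ne0$ and that $q=Ph/\|Ph\|$ satisfies $PMq=s^2q$. Write $q=Qv$ with $v\in\ker\Lambda$. The vectors
$$Mq/s,\qquad Qw,\qquad (I-M)q/\sqrt{1-s^2}$$
are orthonormal, and they are orthogonal to $Qp$ for all $p\perp v,w$. Also $A^TBv=Mq$ and $A^TBw=tQw$. Varying $[Qv,Qw]$ in their span is therefore the problem of Example 4.1, up to a constant and with $t=0$ allowed. The matrix $X$ given there lowers $f$ by $(1-t)^2-(1-s)^2>0$, again a contradiction. $\square$

For two columns and arbitrary real data, we can say exactly which solutions satisfy (1.4).

**Theorem 5.3.** *Let $k=2$, let $A,B$ be real, and let $Q$ be a real stationary point. The following are equivalent:*

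1. *Condition* (1.4) *holds.*
2. *$Q$ is a global minimizer of $f$ among complex orthonormal matrices.*
3. *$Q$ is a local minimizer of $f$ among complex orthonormal matrices.*

*Proof.* By Theorem 4.1, we need only show that the third statement implies the first. We may take $\Lambda$ diagonal. Put $M_j=M+\lambda_jI$.

If $u_1,u_2$ are real and $q_2^Tu_1=q_1^Tu_2$, then $\mathrm i[u_1,u_2]$ is tangent to the complex Stiefel manifold at $Q$. Applying (2.2) along a curve with this tangent gives
$$u_1^TM_1u_1+u_2^TM_2u_2\ge0.$$
Consequently the numbers
$$\alpha=\inf_{q_2^Tu=1}u^TM_1u,\qquad\beta=\inf_{q_1^Tu=1}u^TM_2u$$
are finite, and $\alpha+\beta\ge0$. By homogeneity and continuity, $M_1\succeq\alpha q_2q_2^T$ and $M_2\succeq\beta q_1q_1^T$.

If $\beta\ge0$, take $\tau=0$. Otherwise $M_1$ is positive semidefinite and $M_2$ is not, so $\lambda_1>\lambda_2$. With $\tau=-\beta/(\lambda_1-\lambda_2)$,
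$$K(\lambda_1,\tau)=M_1+\beta q_2q_2^T\succeq0,\qquad K(\lambda_2,\tau)=M_2-\beta q_1q_1^T\succeq0.\qquad\square$$

**Example 5.1.** The rank assumption in Theorem 5.1 cannot be omitted. The construction uses a concavity idea of Shu [10].

Let $n=3$, $k=2$ and $A^TB=[e_1,2e_2]$. For a real or complex unit vector $h$, put $y_i=|h_i|^2$. The singular values of $(I-hh^*)A^TB$ have sum
$$\phi(y)=\big(5-y_1-4y_2+4\sqrt{y_3}\big)^{1/2}.$$
Up to a constant, the minimum of $f$ subject to $X^*h=0$ is therefore $-h^*Mh-2\phi(y)$.

The function $\phi$ is strictly concave on the simplex, because along any segment its radicand is either strictly concave or affine and nonconstant. Let $d=-2\nabla\phi(\frac13,\frac13,\frac13)$ and $e=(1,1,1)^T$. Choose $M=\operatorname{diag}(d)-ee^T+cI\succ0$ with $c$ large. Up to a constant, the function of $h$ to be minimized is
$$-\big(d^Ty+2\phi(y)\big)+|h_1+h_2+h_3|^2.$$
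The first term is least exactly when all $|h_i|^2=\frac13$. Cube roots of unity allow both terms to be least at once, and no real $h$ does. So the complex minimum is smaller than the real one, and no real optimal solution satisfies (1.4) or (4.1).

## 6. Comparison with Semidefinite Relaxations

For problem (1.1), the diagonal-sum relaxation of [1, 4] is equivalent to
$$\min\big\{\operatorname{tr}(MP)-2\operatorname{tr}(B^TAX)+\|B\|_F^2:\ XX^T\preceq P\preceq I,\ \operatorname{tr}P=k\big\};\tag{6.1}$$
see [10, Section 2.2].

**Theorem 6.1.** *If $Q$ is stationary and the value of* (6.1) *is $f(Q)$, then* (1.4) *holds with $\tau=1$.*

*Proof.* Since $K(\lambda_1,1)-K(\lambda_k,1)=(\lambda_1-\lambda_k)(I-QQ^T)\succeq0$, it is enough to consider $\lambda_k$. Suppose that a unit vector $u$ satisfies
$$u^TK(\lambda_k,1)u=u^TMu+x^T\Lambda x+\rho\lambda_k<0,$$
where $x=Q^Tu$ and $\rho=1-\|x\|^2$. Perturbing $u$, we may assume that $\rho>0$.

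Choose $\Sigma_1\succ0$ of trace $1$, with $\operatorname{tr}(\Lambda\Sigma_1)$ so close to $\lambda_k$ that $\Sigma=xx^T+\rho\Sigma_1$ satisfies $u^TMu+\operatorname{tr}(\Lambda\Sigma)<0$. Set
$$X=Q(I-\varepsilon\Sigma)^{1/2},\qquad P=XX^T+\varepsilon uu^T.$$
Then $\operatorname{tr}P=k$. Also
$$I-P=I-QQ^T+\varepsilon(Q\Sigma Q^T-uu^T)$$
is positive definite for small $\varepsilon>0$, because $\Sigma-xx^T\succ0$. Thus $(X,P)$ is feasible. By (1.2), its value is
$$f(Q)+\varepsilon\big(u^TMu+\operatorname{tr}(\Lambda\Sigma)\big)+O(\varepsilon^2)<f(Q),$$
a contradiction. $\square$

Let $f_d$ be the supremum of all $c$ such that $f-c$ agrees on $\mathcal S$ with a sum of squares of polynomials of degree at most $d$. This is at least the order-$d$ sum-of-squares bound of [6].

The value of the Kronecker relaxation [1] is at most $f_4$. Indeed, its feasible set is nonempty and compact, so it has no duality gap. Besides the moment matrix, its semidefinite constraints linearize $I-XX^T$ and the Kronecker square of $\left[\begin{smallmatrix}I&X^T\\X&I\end{smallmatrix}\right]$. On $\mathcal S$, each of these has the form $VV^T$ with $V$ polynomial of degree at most $4$, since $I-XX^T=(I-XX^T)^2$.

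To show that no $f_d$ captures (1.4), we rescale near $Q$ and obtain a polynomial that is not a sum of squares. Local obstructions of this kind were used by Scheiderer [9].

**Lemma 6.1.** *For $a,b,y\in\mathcal R^2$, let $S=aa^T+bb^T+yy^T$. The polynomial*
$$g=\tfrac14(S_{11}-5)^2+\tfrac15S_{12}^2+\tfrac1{16}S_{22}^2-S_{22}+\|b\|^2+\|y\|^2$$
*is not a sum of squares of polynomials in $a,b,y$.*

*Proof.* Put $L_1=4S_{11}+S_{22}-20$ and $L_2=\|a\|^2-\|b\|^2-\|y\|^2-5$. Expansion gives
$$80g=L_1^2+4L_2^2+16(a^Tb)^2+16(a^Ty)^2-16\det[b,y]^2.\tag{6.2}$$
Let $v=(\cos\theta,\sin\theta)^T$ and $w=(-\sin\theta,\cos\theta)^T$. Every term in (6.2) vanishes at the points
$$a=\alpha v,\quad b=\beta w,\quad y=\eta w,\qquad\beta^2+\eta^2=\alpha^2-5=3\sin^2\theta.\tag{6.3}$$

Suppose that $g=\sum p_i^2$. Each $p_i$ has degree at most $2$ and vanishes on (6.3). Averaging over the sign changes of $a$, $b$ and $y$, we may assume that each $p_i$ is even or odd in each of these three vectors. There are four cases.

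- A linear form in one of the vectors vanishes on (6.3) only if it is zero.
- A form $a^TFb$ or $a^TFy$ requires $v^TFw=0$ for all $\theta$. Hence $F$ is a multiple of $I$.
- A form $b^TFy$ requires $w^TFw=0$ for all $\theta$. Hence it is a multiple of $\det[b,y]$.
- A polynomial $\kappa+a^TFa+b^TGb+y^TG'y$, with $F,G,G'$ symmetric, requires $G=G'$ and
$$\kappa+5v^TFv+3\sin^2\theta\,\big(v^TFv+w^TGw\big)=0.$$

In the last case the bracket must be constant, since otherwise a term of frequency $4\theta$ would remain. For $L_1$ the bracket equals $5$, so we can make it zero by subtracting a multiple of $L_1$. Then $F=-G=-\frac\kappa5I$, and what is left is a multiple of $L_2$.

It follows that
$$80g=\Phi(L_1,L_2)+c_1(a^Tb)^2+c_2(a^Ty)^2+c_3\det[b,y]^2$$
for a quadratic form $\Phi$ and constants $c_i\ge0$. Set $a=0$ and compare with (6.2). On all positive definite $2\times2$ matrices $S$, the function $(c_3+16)\det S$ then depends only on two affine functions of $S$. So $\det S$ has zero derivative in a fixed nonzero direction. This is impossible, because $S_{11}S_{22}-S_{12}^2$ is a nondegenerate quadratic form in three variables. $\square$

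**Theorem 6.2.** *Let $k\ge2$, $n\ge k+3$ and $d\ge1$. There are data $A,B$, with $A$ nonsingular, and a stationary point $Q$ such that both matrices in* (1.4) *are positive definite for some $\tau$, while $f_d<f(Q)$.*

*Proof.* First let $(n,k)=(5,2)$. For $0<\varepsilon<\frac12$, put $\delta=\varepsilon^2$, $s=\sqrt{5\delta-4\delta^2}$ and $c=\sqrt{1-s^2}$. Define
$$M=\operatorname{diag}(1,\tfrac14,0,\delta,\delta)+\varepsilon^5I,\qquad Q=[ce_1+se_3,\ e_2],\qquad\Lambda=\operatorname{diag}(0,-\delta).$$
Let $A=M^{1/2}$ and $B=A^{-1}(MQ+Q\Lambda)$, so that (1.2) holds.

For $\tau=1/(4\delta)$,
$$\begin{aligned}
K(0,\tau)-\varepsilon^5I&=\operatorname{diag}(1,0,0,\delta,\delta),\\
K(-\delta,\tau)-\varepsilon^5I&=\operatorname{diag}(1-\delta,\tfrac14-\delta,-\delta,0,0)+\tfrac14q_1q_1^T.
\end{aligned}$$
In the second matrix, the block on coordinates $1$ and $3$ has a positive first entry. Its determinant is
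$$-\delta(1-\delta)+\tfrac14\big((1-\delta)s^2-\delta c^2\big)=0,$$
because $c^2=(1-\delta)(1-4\delta)$. Hence both matrices in (1.4) are at least $\varepsilon^5I$.

Let $Y$ be the $3\times2$ matrix with rows $a^T,b^T,y^T$, so that $S=Y^TY$. Put
$$T=\begin{bmatrix}S_{11}/2&S_{12}/5\\4S_{12}/5&S_{22}/2\end{bmatrix},\qquad X_\varepsilon=\begin{bmatrix}I-\delta T/2\\ \varepsilon Y\end{bmatrix}(I+\delta T/2)^{-1}.$$
Since $T+T^T=S\succeq0$, the inverse exists and $X_\varepsilon\in\mathcal S$. For fixed $Y$,
$$X_\varepsilon-Q=\begin{bmatrix}-\delta\,(T-\frac52e_1e_1^T)+O(\delta^2)\\ \varepsilon\,(Y-\sqrt5\,e_1e_1^T)+O(\varepsilon^3)\end{bmatrix}.$$
Substituting this into (2.2) shows that
$$g_\varepsilon(Y):=\delta^{-2}\det(I+\delta T/2)^{2d}\big(f(X_\varepsilon)-f(Q)+\varepsilon^5\big)\longrightarrow g(a,b,y)$$
as $\varepsilon\to0$.

Suppose that $f_d=f(Q)$ along a sequence $\varepsilon\to0$. Then $f-f(Q)+\varepsilon^5$ is, on $\mathcal S$, a sum of squares of polynomials of degree at most $d$. The entries of $X_\varepsilon$ are polynomials of degree at most $4$ divided by $\det(I+\delta T/2)$, which also has degree at most $4$. Thus $g_\varepsilon$ is a sum of squares of polynomials in $Y$ of degree at most $4d$.

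These sums of squares form a closed cone, and pointwise convergence in bounded degree implies convergence of the coefficients. So $g$ is a sum of squares, contrary to Lemma 6.1. Hence $f_d<f(Q)$ for all small $\varepsilon$.

For general $(n,k)$, let $J$ consist of the first $k-2$ columns of $I_{n-5}$. Replace $M,Q,\Lambda$ by
$$\operatorname{diag}(M,I_{n-5}),\qquad\operatorname{diag}(Q,J),\qquad\operatorname{diag}(\Lambda,0),$$
and define $A,B$ as before. Both matrices in (1.4) remain positive definite. A sum-of-squares representation for the enlarged problem would restrict, on the matrices $\operatorname{diag}(X,J)$, to one for the $5\times2$ problem. $\square$

**Remark.** Taking $d=4$ gives instances certified by (1.4) on which the Kronecker relaxation is inexact. We do not claim that (1.4) holds on every instance for which that relaxation is exact.
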